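\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dd}{\widetilde{d}}
\newcommand{\td}{\mathfrak{t}_{\rm d}}
\newcommand{\bx}{\overline{\xi}}
\DeclareMathOperator{\conv}{conv}

\title{Tube-based Model Predictive Control for Robot Navigation\\ in Nearly Min--Max Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
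We study the navigation of a robot with known non-affine second-order dynamics, Lipschitz in the state, under bounded additive disturbances and hard constraints. We design a tube-based Nonlinear Model Predictive Control (NMPC) scheme with sampling period $h$ whose tube radius and control reserve are $O(h)$, independently of the horizon. The input set may be any compact set, and no monotonicity in the input is required. If the scheme is initially feasible, the robot can overcome the disturbance at the target, and $h$ is small, then the robot arrives by a deadline known in advance. Its position and velocity errors then fall in finite time to $O(h^2)$ and $O(h)$. This strengthens a theorem of Nikou and Dimarogonas, in which the arrival time is unspecified and the error bounds exceed the disturbance bound. If in addition the robot starts at rest, the obstacles are smooth and separated, and the dynamics allow every motion to be slowed down, the deadline is at most $1+O(h)$ times the best worst-case arrival time of any causal controller. We prove that neither this factor nor the linear growth of the tube with the dimension can be improved in order. In general the planning problem is a finite game on a grid. It reduces to the optimization of one trajectory when the convex hull of the available accelerations is sufficiently rounded.
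\end{abstract}

\section{Introduction}

A robot that serves a \emph{timed specification} has to move between Regions of Interest (RoI) safely and on schedule. A planner for such specifications assigns a duration to each transition. This duration must hold for every disturbance. It should also be short, since a conservative duration makes the planner reject tasks that the robot could perform.

\emph{Tube-based NMPC} produces such transitions by optimizing a nominal motion and keeping the robot near it with an auxiliary feedback. Nikou and Dimarogonas \cite{ND} developed this approach for the non-affine model $\dot\chi=v$, $\dot v=f(\chi,v,u)+d$, $|d|\le\dd$. They assume $n$ inputs in a convex set, a uniformly positive definite symmetric part of $\partial f/\partial u$, a stabilizable linearization, and initial feasibility. Their Theorem~1 states that, after some finite time, the position error is at most $\epsilon'+\dd/\sqrt\alpha$ and the speed is at most $\epsilon'+2\dd/\sqrt\alpha$. Here $\epsilon'$ is the size of the terminal set and $\alpha<1$. No bound on this time is given.

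Other designs address parts of these limitations. Integral sliding modes remove matched disturbances in input-affine NMPC by continuous-time switching \cite{ISM}. Contraction metrics and optimized cross-sections give tighter tubes \cite{CCM,DC}. Sampled funnel MPC achieves prescribed errors, although \cite{DLW} leaves the treatment of given input bounds open. Reach-avoid MPC \cite{DBD} and constricting tubes \cite{GAP} give sufficient conditions for arrival under input bounds. Mixed-integer MPC rounds relaxed inputs and obtains practical stability \cite{MK}.

Optimal worst-case arrival is a problem of \emph{differential games}. The extremal shift rule \cite{KS} implements a continuous-time strategy by sample and hold, with a standard error estimate of order $\sqrt h$ that grows exponentially with the horizon. Grid constructions of nearly optimal strategies are analyzed in \cite{DI}. Without disturbances, Sandberg \cite{San} proved that Euler paths approximate a non-convex differential inclusion with error $O(n^2e^{LT}h)$, for Lipschitz constant $L$ and horizon $T$. Error diffusion keeps the error of online rounding bounded for suitable families of polytopes \cite{AKM,BBL}. We know of no sampled controller for non-affine robots with a proven first-order approximation ratio for the min--max arrival time under unchanged constraints.

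The contribution of this paper is threefold:
\begin{itemize}
\item Theorem~\ref{th:main} gives constraint satisfaction, a deadline, and final errors $O(h^2)$ and $O(h)$. It needs Lipschitz dynamics, control authority at the target, initial feasibility and small $h$. The hypotheses of \cite{ND}, with a compact input set, imply these conditions for small $h$ (Proposition~\ref{pr:compare}).
\item Under the geometric and slow-down conditions of Assumption~\ref{as:nav}, Theorem~\ref{th:opt} bounds the deadline by $(1+Ch)T^\star$. Here $T^\star$ is the min--max time of controllers that act continuously, measure the disturbance and may touch the obstacles. The constant $C$ is explicit and does not involve $T^\star$.
\item Theorem~\ref{th:lowtime} shows that a factor $1+\Omega(h)$ is unavoidable. Theorem~\ref{th:lowdim} shows that a tube of radius $\Omega(nh)$ is unavoidable, even for dynamics arbitrarily close to a double integrator.
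\end{itemize}

Several ingredients are borrowed. The rounding step is a case of the Shapley--Folkman lemma \cite{Sch}, and a Carath\'eodory argument of this kind underlies \cite{San}. Dual-mode control with a variable horizon is due to \cite{MM}, and plans that branch on the disturbance appear in \cite{SM}. The accuracy $(h^2,h)$ is familiar from sampled second-order sliding modes \cite{Lev}. Trading speed for control reserve goes back to \cite{Hol,DXCR}. The link between rounding on a simplex and translations of a torus appears in \cite{ANS}.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} contains the controller and its guarantees, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:concl} the conclusions.

\section{Notation and Preliminaries}\label{sec:prelim}

The Euclidean norm is $|\cdot|$, and $B(r)$ is the closed ball of radius $r$ about the origin of $\R^n$. For $\xi=(e,v)\in\R^{2n}$ we put $\|\xi\|=|e|+|v|$, with closed balls $\BB(r)$. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference. Comparing support functions gives the \emph{cancellation rule}: for compact convex sets $S,S'$ and $r\ge r'$,
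\[
S\oplus B(r)\subseteq S'\oplus B(r')\quad\Longrightarrow\quad S\oplus B(r-r')\subseteq S'.
\]

\begin{lemma}\label{le:round}
Let $A\subset\R^n$ and $K=\conv A$. For every $y\in K$ there is $a\in A$ with $(n+1)y-a\in nK$.
\end{lemma}
\begin{proof}
By Carath\'eodory's theorem, $y=\sum_{i=0}^n\lambda_ia_i$ is a convex combination of points of $A$. Let $a$ be a point of largest weight. This weight is at least $1/(n+1)$, so $(n+1)y-a$ is a combination of the $a_i$ with nonnegative coefficients that sum to $n$.
\end{proof}

\section{Problem Formulation}\label{sec:problem}

\subsection{System Model}

Let $e=\chi-\chi_{\rm d}\in\R^n$ be the position relative to the center of the desired RoI, and let $\xi=(e,v)$. The robot obeys
\begin{equation}\label{eq:sys}
\dot e=v,\qquad \dot v=f(\xi,u)+d,\qquad \xi(0)=\xi_0,
\end{equation}
where $u\in\cU\subset\R^m$, the dimension $m$ is arbitrary, and $d$ is measurable with values in $\cD=B(\dd)$, $\dd>0$. A set $\cZ\subset\R^{2n}$, which need not be convex, collects the workspace, collision and velocity constraints. A \emph{sampled controller} is deterministic and causal, and holds its input on each period $[t_k,t_{k+1})$, where $t_k=kh$. We write $\xi_k=\xi(t_k)$. Our controller uses only these samples.

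\begin{assumption}\label{as:lip}
The sets $\cZ$ and $\cU$ are compact, $f$ is continuous, and $|f(\xi,u)-f(\xi',u)|\le L\|\xi-\xi'\|$ for all $\xi,\xi'\in\cZ$ and $u\in\cU$.
\end{assumption}

Put $\ell=L+1$ and $\nu=n+1$, and fix $M$ with $|v|+|f(\xi,u)|+\dd\le M$ on $\cZ\times\cU$. Trajectories thus move with speed at most $M$ inside $\cZ$. Define
\[
\cK(\xi)=\conv f(\xi,\cU).
\]
For $\xi,\xi'\in\cZ$ and $r\ge L\|\xi-\xi'\|$, Assumption~\ref{as:lip} and the cancellation rule give
\begin{equation}\label{eq:shift}
\cK(\xi)\ominus B(r)\subseteq\cK(\xi')\ominus B\big(r-L\|\xi-\xi'\|\big).
\end{equation}

\begin{assumption}\label{as:hover}
The origin is an interior point of $\cZ$, and $\cD\subset\operatorname{int}\cK(0)$.
\end{assumption}

We can therefore fix $\mu>0$, and then any sufficiently small $\epsilon>0$, such that
\begin{equation}\label{eq:mu}
B(\dd+6\mu)\subseteq\cK(0),\qquad B(2\mu\epsilon^2)\times B(3\mu\epsilon)\subseteq\cZ,\qquad L\epsilon(4\epsilon+6)\le1 .
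\end{equation}
The \emph{terminal set} $\cF$ is any closed set that contains the origin in its interior and satisfies
\begin{equation}\label{eq:F}
\cF\subset\{(e,v):\ |e|<2\mu\epsilon^2,\ |v+e/\epsilon|<\mu\epsilon\}.
\end{equation}

\begin{remark}
Assumption~\ref{as:hover} is close to necessary for arbitrarily small final errors. If $\cD\not\subseteq\cK(0)$, there is a unit vector $p$ with $p^\top f(0,u)+\dd>0$ for all $u\in\cU$. Under $d=\dd p$, the derivative of $p^\top v$ has a positive lower bound near the origin. No controller can then keep the state in a small neighborhood of the origin.
\end{remark}

\subsection{Objectives}

We measure the arrival time against the following class of competitors.

\begin{definition}\label{de:ideal}
An \emph{ideal strategy} with margin $c\ge0$ and deadline $T$ assigns to each disturbance $d$ a continuous curve $\xi^d:[0,\infty)\to\R^{2n}$ with $\xi^d(0)=\xi_0$, such that:
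\begin{enumerate}
\item if $d=d'$ a.e.\ on $[0,t]$, then $\xi^d=\xi^{d'}$ on $[0,t]$;
\item the first time $\tau(d)$ at which $\xi^d\in\cF\ominus\BB(c)$ is at most $T$;
\item on $[0,\tau(d)]$ the curve is absolutely continuous, lies in $\cZ\ominus\BB(c)$, and satisfies $\dot e=v$ and $\dot v-d\in\cK(\xi)\ominus B(c)$ a.e.
\end{enumerate}
Let $T^\star(c)\in[0,\infty]$ be the infimum of such deadlines, and put $T^\star=T^\star(0)$.
\end{definition}

An ideal strategy may observe the current disturbance and switch infinitely fast. Every deterministic causal controller that reaches $\cF$ safely for all disturbances defines an ideal strategy with margin zero. Its worst-case arrival time is therefore at least $T^\star$.

\subsection{Problem Statement}

\begin{problem}
Design a sampled controller that, for every disturbance, keeps $\xi\in\cZ$ and $u\in\cU$ at all times, reaches $\cF$ by a deadline close to $T^\star$, and then holds the robot close to rest at the target.
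\end{problem}

\section{Main Results}\label{sec:main}

We proceed in two steps.
\begin{enumerate}
\item We construct a tube law, a terminal law and a Finite Horizon Optimal Control Problem (FHOCP). Together they match every ideal strategy that has a margin of order $h$ (Section~\ref{sec:design}).
\item We show that a strategy without margin can be given one at a relative cost of order $h$ in time (Section~\ref{sec:time}).
\end{enumerate}

\subsection{Feedback Control Design}\label{sec:design}

Throughout this section we assume
\begin{equation}\label{eq:h}
0<h\le\min\Big\{\frac1{2\ell},\frac{\mu^2\epsilon}{4M^2}\Big\},
\end{equation}
and we set
\[
\rho=9\ell(\nu+\ell)Mh,\qquad \overline\cZ=\cZ\ominus\BB(\rho),\qquad\overline\cF=\cF\ominus\BB(\rho).
\]
Note that $\rho\ge27\ell Mh$. Fix a finite set $\cD_h\subset\cD$ such that every point of $\cD$ is within $Mh/2$ of $\cD_h$. At time $t_{k+1}$ the controller estimates the past disturbance by
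\begin{equation}\label{eq:w}
w_k\in\operatorname*{arg\,min}_{w\in\cD_h}\big|v_{k+1}-v_k-h\big(f(\xi_k,u_k)+w\big)\big| .
\end{equation}
A triple $(\bx,w,\bx^+)$, with $\bx=(\overline e,\overline v)$, is a \emph{nominal step} if
\begin{equation}\label{eq:step}
\big\|\bx^+-\bx-h(\overline v,\,b+w)\big\|\le2\ell Mh^2\quad\text{for some }b\in\cK(\bx)\ominus B(\rho).
\end{equation}
The nominal state starts at $\bx_0=\xi_0$ and advances by nominal steps $(\bx_k,w_k,\bx_{k+1})$. It is never reset to the measurement.

Write $\widetilde\xi_k=(\widetilde e_k,\widetilde v_k)=\bx_k-\xi_k$, and fix any $y^\circ\in\cK(\xi_0)$. The \emph{tube law} computes a linear feedback and rounds it by Lemma~\ref{le:round}:
\begin{equation}\label{eq:law}
y_k=y^\circ+\frac{\widetilde e_k+\widetilde v_k}{\nu h},\qquad u_k\in\cU\ \text{ such that }\ \nu y_k-f(\bx_k,u_k)\in n\cK(\bx_k).
\end{equation}
Such an input exists whenever $y_k\in\cK(\bx_k)$. Accordingly, we take the tube cross-sections to be
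\[
\Omega(\bx)=\Big\{(\widetilde e,\widetilde v):\ y^\circ+\frac{\widetilde e+\widetilde v}{\nu h}\in\cK(\bx),\quad|\widetilde e|\le(2\nu+3\ell)Mh\Big\}.
\]
In particular $\widetilde\xi_0=0\in\Omega(\bx_0)$.

\begin{lemma}\label{le:tube}
Let Assumption~\ref{as:lip} hold, and let $\xi_0\in\cZ$ and $h\le1/(2\ell)$. Then $\Omega(\bx)\subseteq\BB(2\rho/3)$ for all $\bx\in\cZ$. If $\bx_k\in\overline\cZ$ and $\widetilde\xi_k\in\Omega(\bx_k)$, the law \eqref{eq:law} keeps $\xi(t)\in\cZ$ on $[t_k,t_{k+1}]$. Moreover, $\widetilde\xi_{k+1}\in\Omega(\bx_{k+1})$ for every nominal step $(\bx_k,w_k,\bx_{k+1})$ with $\bx_{k+1}\in\overline\cZ$.
\end{lemma}

\begin{proof}
Points of $\cK(\bx)$ and $\cK(\xi_0)$ have norm at most $M$. On $\Omega(\bx)$ we therefore have $|\widetilde e+\widetilde v|\le2\nu Mh$ and
\begin{equation}\label{eq:size}
|\widetilde e|+|\widetilde v|\le2|\widetilde e|+|\widetilde e+\widetilde v|\le6(\nu+\ell)Mh\le2\rho/3 .
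\end{equation}
It follows that $\xi_k\in\cZ\ominus\BB(\rho/3)$. Since $\rho/3>Mh$, the trajectory cannot leave $\cZ$ within the period.

Let $d_k\in\cD$ be the mean of $d$ over the period. The map $\xi\mapsto(v,f(\xi,u_k))$ is $\ell$-Lipschitz on $\cZ$, so
\[
\big\|\xi_{k+1}-\xi_k-h\big(v_k,f(\xi_k,u_k)+d_k\big)\big\|\le\ell Mh^2/2 .
\]
Replacing $d_k$ by a nearest point of $\cD_h$ adds at most $Mh^2/2$. Replacing that point by $w_k$ adds nothing, by \eqref{eq:w}. We subtract the resulting relation from \eqref{eq:step}, and $w_k$ cancels:
\begin{equation}\label{eq:err}
\widetilde\xi_{k+1}=\widetilde\xi_k+h\big(\widetilde v_k,\ b_k-f(\xi_k,u_k)\big)+(p_k,q_k),\qquad|p_k|+|q_k|\le3\ell Mh^2,
\end{equation}
where $b_k\in\cK(\bx_k)\ominus B(\rho)$. The position part of \eqref{eq:err} reads $\widetilde e_{k+1}=(1-h)\widetilde e_k+h(\widetilde e_k+\widetilde v_k)+p_k$. Hence
\[
|\widetilde e_{k+1}|\le(1-h)(2\nu+3\ell)Mh+2\nu Mh^2+3\ell Mh^2=(2\nu+3\ell)Mh .
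\]
Next put $a_k=f(\bx_k,u_k)$. Adding the two parts of \eqref{eq:err} and dividing by $h$ gives
\[
\nu y_{k+1}=(\nu y_k-a_k)+b_k+\Delta_k,\qquad
\Delta_k=\widetilde v_k+a_k-f(\xi_k,u_k)+\frac{p_k+q_k}{h}.
\]
By \eqref{eq:size},
\[
|\Delta_k|\le\ell\|\widetilde\xi_k\|+3\ell Mh\le\ell Mh\,(6\nu+6\ell+3)\le\rho-2\nu LMh .
\]
We have $\nu y_k-a_k\in n\cK(\bx_k)$ and $b_k+B(\rho)\subseteq\cK(\bx_k)$. By convexity, $y_{k+1}\in\cK(\bx_k)\ominus B(2LMh)$. Finally, $\|\bx_{k+1}-\bx_k\|\le Mh+2\ell Mh^2\le2Mh$, so \eqref{eq:shift} yields $y_{k+1}\in\cK(\bx_{k+1})$.
\end{proof}

From a sampling time $\td$ with $\xi(\td)\in\cF$ onwards, we use the \emph{terminal law}
\begin{equation}\label{eq:term}
\sigma(t)=\max\Big\{\epsilon-\frac{t-\td}4,\ \frac{4M^2h}{\mu^2}\Big\},\qquad s=v+\frac e\sigma,\qquad u_k\in\operatorname*{arg\,min}_{u\in\cU}\ s(t_k)^\top f(0,u).
\end{equation}

\begin{lemma}\label{le:term}
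Let Assumptions~\ref{as:lip} and~\ref{as:hover} hold. Under \eqref{eq:term}, for all $t\ge\td$,
\begin{equation}\label{eq:funnel}
|e(t)|\le2\mu\sigma(t)^2,\qquad|v(t)|\le3\mu\sigma(t),\qquad\xi(t)\in\cZ .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:h} we have $\sigma(\td)=\epsilon$, and $-1/4\le\dot\sigma\le0$. By \eqref{eq:F}, the inequalities $|s|<\mu\sigma$ and $|e|<2\mu\sigma^2$ hold at $\td$. As long as $|s|\le\mu\sigma$, the equation $\dot e=-e/\sigma+s$ gives, almost everywhere,
\[
\frac{d}{dt}\big(|e|-2\mu\sigma^2\big)\le-\frac{|e|}\sigma+2\mu\sigma=-\frac1\sigma\big(|e|-2\mu\sigma^2\big).
\]
Thus $|e|<2\mu\sigma^2$ persists, and \eqref{eq:funnel} follows from $v=s-e/\sigma$ and \eqref{eq:mu}. It remains to exclude a first time $t^*\in(t_k,t_{k+1}]$ at which $|s|=\mu\sigma$.

On $[t_k,t^*]$ we have $\dot s=f(0,u_k)+d+\Delta$, where \eqref{eq:mu} and \eqref{eq:funnel} give
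\[
|\Delta|\le L\|\xi\|+\frac{|v|}\sigma+\frac{|e||\dot\sigma|}{\sigma^2}\le\frac\mu2+3\mu+\frac\mu2=4\mu .
\]
Since $\dd+6\mu\le M$, it follows that $|\dot s|\le2M$ and $|s-s(t_k)|\le2Mh$. The choice of $u_k$ gives $s(t_k)^\top f(0,u_k)\le-(\dd+6\mu)|s(t_k)|$. Therefore
\[
s^\top f(0,u_k)\le-(\dd+6\mu)|s|+4M^2h,\qquad s^\top\dot s\le-2\mu|s|+4M^2h .
\]
At $t^*$ we have $|s|\ge4M^2h/\mu$. So $\frac d{dt}|s|\le-\mu/2$ a.e.\ on a short interval ending at $t^*$, whereas $\mu\dot\sigma\ge-\mu/4$. The function $|s|-\mu\sigma$ is then decreasing on this interval. This contradicts the fact that it is negative before $t^*$ and zero at $t^*$.
\end{proof}

At time $t_k$ the following FHOCP is posed over integers $N\ge0$ and finite sets $X_0,\dots,X_N$:
\begin{equation}\label{eq:ocp}
\begin{aligned}
\text{minimize }\ &N\\
\text{subject to }\ &X_0=\{\bx_k\},\qquad X_0,\dots,X_N\subseteq\overline\cZ,\qquad X_N\subseteq\overline\cF,\\
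&\text{for all }j<N,\ x\in X_j\setminus\overline\cF\text{ and }w\in\cD_h,\\
&\qquad\text{there is }x^+\in X_{j+1}\text{ such that }(x,w,x^+)\text{ is a nominal step.}
\end{aligned}
\end{equation}
A feasible point is called a \emph{plan}, and a plan consisting of singletons is called a \emph{path}. A path is an ordinary nominal trajectory.

The closed loop is as follows. If $\bx_k\notin\overline\cF$, the controller solves \eqref{eq:ocp} and applies \eqref{eq:law}. At $t_{k+1}$ it computes $w_k$ and takes for $\bx_{k+1}$ a corresponding successor in $X_1$. At the first sampling time $\td$ with $\bx_k\in\overline\cF$, it switches to \eqref{eq:term} permanently.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:lip} and~\ref{as:hover} and condition \eqref{eq:h} hold. Suppose that \eqref{eq:ocp} is feasible at time $0$, with value $N_0$. Then, for every disturbance:
\begin{enumerate}
\item[(i)] $\xi(t)\in\cZ$ and $u(t)\in\cU$ for all $t\ge0$;
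\item[(ii)] $\td\le N_0h$ and $\xi(\td)\in\cF$, the bounds \eqref{eq:funnel} hold for $t\ge\td$, and
\begin{equation}\label{eq:final}
|\chi(t)-\chi_{\rm d}|\le\frac{32M^4}{\mu^3}\,h^2,\qquad|v(t)|\le\frac{12M^2}{\mu}\,h\qquad\text{for all }t\ge\td+4\epsilon .
\end{equation}
\end{enumerate}
Moreover:
\begin{enumerate}
\item[(iii)] if $T^\star(2\rho)<\infty$, then \eqref{eq:ocp} is feasible at time $0$ and $N_0h\le T^\star(2\rho)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Feasibility and convergence.} If $(X_0,\dots,X_N)$ is the plan used at $t_k$, then $(\{\bx_{k+1}\},X_2,\dots,X_N)$ is a plan at $t_{k+1}$. The value of \eqref{eq:ocp} thus drops by at least one in each period, and $\td\le N_0h$. By induction, Lemma~\ref{le:tube} shows that \eqref{eq:law} is well defined, that $\xi(t)\in\cZ$ on $[0,\td]$, and that $\|\widetilde\xi_k\|\le\rho$ on this interval. In particular $\xi(\td)\in\cF$, and Lemma~\ref{le:term} applies. For $t\ge\td+4\epsilon$ we have $\sigma=4M^2h/\mu^2$, which gives \eqref{eq:final}.

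\textbf{Comparison with ideal strategies.} Take an ideal strategy with margin $2\rho$ and deadline $T$, and put $N=\lfloor T/h\rfloor$. Let $\pi$ round to a fixed lattice, with $\|\pi(\xi)-\xi\|\le Mh^2/2$. Define $X_0=\{\xi_0\}$ and
\[
X_j=\{\pi(\xi^d(t_j)):\ \tau(d)\ge t_j\},\qquad 1\le j\le N .
\]
These are finite subsets of $\overline\cZ$. Let $x\in X_j$ arise from the disturbance $d$. If $\tau(d)<t_{j+1}$, then $x$ is within $2Mh\le\rho$ of $\xi^d(\tau(d))\in\cF\ominus\BB(2\rho)$, so $x\in\overline\cF$. In particular, $X_N\subseteq\overline\cF$.

Now let $j<N$, $x\notin\overline\cF$ and $w\in\cD_h$. Let $d'$ equal $d$ before $t_j$ and $w$ afterwards. By causality, $x$ also arises from $d'$. Hence $\tau(d')\ge t_{j+1}$, and $x^+=\pi(\xi^{d'}(t_{j+1}))$ belongs to $X_{j+1}$. During this period $\xi^{d'}$ stays within $2Mh$ of $x$. By \eqref{eq:shift},
\[
\dot v^{d'}-w\in\cK(x)\ominus B(\rho)\quad\text{a.e.\ on }[t_j,t_{j+1}] .
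\]
This set is closed and convex, so it contains the mean $b$ of the left side. With this $b$, the unrounded samples satisfy the relation in \eqref{eq:step} with error at most $Mh^2/2$. Rounding adds at most $(2+h)Mh^2/2$, so the total error is at most $2Mh^2$. Thus $(x,w,x^+)$ is a nominal step, and we have built a plan. Consequently $N_0h\le T$ for every admissible deadline $T$.
\end{proof}

\begin{remark}\label{re:grid}
Parts (i) and (ii) hold with any initial plan of length $N_0$ and any later plans that are no longer than the shifted ones. In particular, they hold if only paths are considered. The plan built for (iii) lies on a lattice that has $O(h^{-4n})$ points in $\cZ$, so backward recursion on this lattice finds a plan that is at least as short. The number $N_0h$ is known before the motion starts and can serve as the duration of the transition.
\end{remark}

We next check that the setting of \cite{ND} is covered, using paths only. We read its Assumption~3 as it is used there: the symmetric part of $\partial f/\partial u$ is at least $\underline JI$, with $\underline J>0$.

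\begin{proposition}\label{pr:compare}
Suppose that the hypotheses and terminal ingredients of \cite[Theorem~1]{ND} are in force, with $\cU$ compact. Then Assumptions~\ref{as:lip} and~\ref{as:hover} hold for a compact subset $\cZ$ of its state constraint set. For every choice of $\mu,\epsilon,\cF$ as above, \eqref{eq:ocp} admits a path at time $0$ for all sufficiently small $h$.
\end{proposition}

\begin{proof}
Continue the feasible nominal trajectory of \cite{ND} by its local linear controller. This gives a solution $(\bx(t),\overline u(t))$ of the undisturbed system that converges to $(0,0)$ and obeys the tightened constraints of \cite{ND}. The tube radii there exceed $\dd$, and the feedback gain exceeds $5/(4\underline J)$. The tightening therefore leaves a state clearance of at least $\dd$, and $\overline u+B(r)\subseteq\cU$ with $r=5\dd/(4\underline J)$. For each unit vector $p$,
\[
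p^\top f(\bx,\overline u+rp)\ge p^\top f(\bx,\overline u)+5\dd/4 .
\]
Hence $\dot{\overline v}+B(5\dd/4)\subseteq\cK(\bx)$.

Let $\cZ$ be the closed $\dd/2$-neighborhood of the trajectory. Assumption~\ref{as:lip} holds because $f$ is $C^1$. Since $\overline v$ converges and $\dot{\overline v}\to f(0,0)$, we have $f(0,0)=0$. Passing to the limit gives $B(5\dd/4)\subseteq\cK(0)$, so Assumption~\ref{as:hover} holds. For small $h$, assigning $\bx(\cdot)$ to every disturbance is an ideal strategy with margin $2\rho$. The plan built from it in the proof of Theorem~\ref{th:main} is a path.
\end{proof}

This path may be longer than the horizon of \cite{ND}, because $\cF$ may be smaller than the terminal set used there. The added part requires no optimization. The final bounds of \cite{ND} always exceed $\dd$, whereas \eqref{eq:final} tends to zero with $h$.

\subsection{Optimality of the Arrival Time}\label{sec:time}

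In Theorem~\ref{th:main}(iii) the competitor has to keep a margin. The next assumption lets us remove this handicap.

\begin{assumption}\label{as:nav}
The following hold.
\begin{enumerate}
\item[(a)] $\cZ=\mathcal E\times\mathcal V$ with $\mathcal V$ convex, $\cF=B(r_1)\times B(r_2)$, and $\xi_0=(e_0,0)$.
\item[(b)] There are $c_0\in(0,r_1]$ and a $C^2$ vector field $Y$ on $\R^n$, with $Y(e_0)=0$ and $|Y|,|DY|,|D^2Y|\le\Lambda$, such that for $0\le c\le c_0$ the map $\mathrm{id}+cY$ sends $\mathcal E$ into $\mathcal E\ominus B(c)$ and $B(r_1)$ into $B(r_1-c)$.
\item[(c)] There is $\mu_0>0$ such that, for all $(e,v)\in\cZ$ and $\lambda\in[1/2,1]$,
\[
\lambda^2\cK(e,v)\oplus(1-\lambda^2)B(\dd+\mu_0)\subseteq\cK(e,\lambda v).
\]
\end{enumerate}
\end{assumption}

\begin{remark}
Condition (b) covers a convex workspace with ball-shaped obstacles. Suppose that the obstacles, enlarged by the robot radius, the ball $B(r_1)$ and the point $e_0$ are pairwise disjoint and interior to the workspace of the robot's center. Take $Y=-e/r_1$ near the outer boundary and near the sphere $|e|=r_1$. Take the unit radial field near each obstacle, and join the pieces by cut-off functions. If the workspace is itself a ball, unit normal fields can be used throughout. Then $\Lambda$ and $c_0$ depend only on the smallest radius and the smallest gap.

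Condition (c) holds for
\[
f=f_0(e,u)+\Gamma(e)v+q(e,v),\qquad q(e,\lambda v)=\lambda^2q(e,v),
\]
provided that $B(\dd+\mu_0+|\Gamma(e)v|/2)\subseteq\conv f_0(e,\cU)$ on $\cZ$. Indeed,
\[
\cK(e,\lambda v)=\lambda^2\cK(e,v)\oplus(1-\lambda^2)\Big(\conv f_0(e,\cU)+\frac\lambda{1+\lambda}\Gamma(e)v\Big).
\]
Coriolis terms and quadratic drag may thus be arbitrarily large. When $\Gamma=0$, it suffices that the robot can overcome the disturbance while at rest at each position.
\end{remark}

\begin{theorem}\label{th:opt}
Let Assumptions~\ref{as:lip}--\ref{as:nav} and condition \eqref{eq:h} hold, and let $T^\star<\infty$. Put
\[
C_*=\frac{1+\Lambda(1+M)(M+L)}{\min\{\mu_0,r_2\}},\qquad C=36\,\ell(n+1+\ell)M\,C_* .
\]
If $2\rho\le\min\{c_0,1/(2C_*)\}$, then \eqref{eq:ocp} is feasible at time $0$. The conclusions of Theorem~\ref{th:main} hold and, for every disturbance,
\[
\td\le N_0h\le(1+Ch)\,T^\star .
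\]
\end{theorem}

\begin{proof}
Put $c=2\rho$, $\lambda=1-C_*c\in[1/2,1)$ and $\Phi=\mathrm{id}+cY$. Take an ideal strategy with margin zero and deadline $T$. We slow it down and push it away from the obstacles. Given $d$, let $(\hat e,\hat v)$ be the response of this strategy to the disturbance $\hat d(t)=d(t/\lambda)$. Define $\xi=(e,v)$ by
\[
e(t)=\Phi(\hat e(\lambda t)),\qquad v(t)=\lambda\,D\Phi(\hat e(\lambda t))\,\hat v(\lambda t).
\]
This assignment is causal. It starts at $\xi_0$, since $Y(e_0)=0$ and the initial velocity is zero. We verify that it has margin $c$ on $[0,\tau(\hat d)/\lambda]$, where $\dot e=v$. Hatted states are evaluated at $\lambda t$.

\textbf{State constraints.} We have
\begin{equation}\label{eq:close}
|e-\hat e|\le c\Lambda,\qquad|v-\lambda\hat v|\le c\Lambda M .
\end{equation}
By (b), $e\in\mathcal E\ominus B(c)$. Since $(1-\lambda)r_2\ge c(1+\Lambda M)$,
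\[
v+B(c)\subseteq\lambda\hat v+(1-\lambda)B(r_2).
\]
The right side lies in $\mathcal V$, which is convex and contains $B(r_2)$. Thus $\xi\in\cZ\ominus\BB(c)$. At the final time $(\hat e,\hat v)\in\cF$, and the same two arguments give $\xi\in\cF\ominus\BB(c)$.

\textbf{Control reserve.} For almost every $t$, the derivative of $\hat v$ at $\lambda t$ equals $b+d(t)$ for some $b\in\cK(\hat e,\hat v)$. Differentiation gives
\[
\dot v=\lambda^2(b+d)+z,\qquad z=\lambda^2c\,\big(DY(\hat e)(b+d)+D^2Y(\hat e)[\hat v,\hat v]\big),
\]
so $|z|\le c\Lambda M(1+M)$. By (c),
\[
\dot v-d-z=\lambda^2b-(1-\lambda^2)d\ \in\ \cK(\hat e,\lambda\hat v)\ominus B\big((1-\lambda^2)\mu_0\big).
\]
The choice of $\lambda$ ensures
\[
(1-\lambda^2)\mu_0\ge(1-\lambda)\mu_0\ge c+c\Lambda M(1+M)+Lc\Lambda(1+M).
\]
By \eqref{eq:shift} and \eqref{eq:close}, we conclude that $\dot v-d\in\cK(\xi)\ominus B(c)$.

It follows that $T^\star(2\rho)\le T^\star/\lambda\le(1+2C_*c)T^\star=(1+Ch)T^\star$. Theorem~\ref{th:main}(iii) completes the proof.
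\end{proof}

Branching plans are not needed when the sets $\cK(\xi)$ are sufficiently rounded. By Blaschke's rolling theorem \cite{Sch}, the next hypothesis holds, for example, for ellipsoids whose radii of curvature are all at least $\dd+\rho$.

\begin{proposition}\label{pr:path}
Suppose that $\cK(\xi)=\cK'(\xi)\oplus B(\dd+\rho)$ for each $\xi\in\cZ$, with $\cK'(\xi)$ compact and convex. Then Theorems~\ref{th:main} and~\ref{th:opt} remain true when \eqref{eq:ocp} is restricted to paths.
\end{proposition}

\begin{proof}
By Remark~\ref{re:grid}, only Theorem~\ref{th:main}(iii) needs proof. Take an ideal strategy with margin $2\rho$ and deadline $T$. We choose $\omega_0=0,\omega_1,\ldots\in\cD$ inductively. Given $\omega_0,\dots,\omega_j$, let $d$ equal $\omega_i$ on $[t_i,t_{i+1})$ for $i<j$, and $\omega_j$ afterwards. The induction maintains $\tau(d)\ge t_j$. Put
\[
x_j=\xi^d(t_j)+(0,h\omega_j)\in\overline\cZ .
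\]
If $\tau(d)<t_{j+1}$, then $x_j$ is within $2Mh$ of $\cF\ominus\BB(2\rho)$. So $x_j\in\overline\cF$, and we stop with $jh\le T$.

Otherwise, $\xi^d$ stays within $2Mh$ of $x_j$ during the period. As before, the mean $b$ of $\dot v^d-d$ lies in $\cK(x_j)\ominus B(\rho)=\cK'(x_j)\oplus\cD$. Write $b=g_j-\omega_{j+1}$ with $g_j\in\cK'(x_j)$ and $\omega_{j+1}\in\cD$. The velocity components of $x_{j+1}$ and $x_j$ then differ by
\[
h(b+\omega_j)+h\omega_{j+1}-h\omega_j=hg_j .
\]
The position error in \eqref{eq:step} is at most $Mh^2/2+Mh^2$. For every $w\in\cD$ we have $g_j-w\in\cK(x_j)\ominus B(\rho)$, so $(x_j,w,x_{j+1})$ is a nominal step. The points $x_j$ form the required path.
\end{proof}

\section{Examples and Lower Bounds}\label{sec:lower}

The orders in \eqref{eq:final} are optimal already for $f=u$. Two opposite constant disturbances of norm $\dd$, applied for one period, produce positions $\dd h^2$ apart and velocities $2\dd h$ apart. We now treat the arrival time and the tube.

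\subsection{Arrival Time}

Let $n=1$, $f=u$, $\cU=[-1,1]$ and $\dd=1/2$. For $a\ge10$, take
\[
\cZ=[-2a,2a]\times[-1,1],\qquad\cF=[-\tfrac14,\tfrac14]^2,\qquad\xi_0=(-a,0).
\]
Assumptions~\ref{as:lip}--\ref{as:nav} hold with $\mu=1/12$, $\epsilon=4$, and constants independent of $a$.

\begin{theorem}\label{th:lowtime}
In this example, let $h\le1/4$. Every sampled controller that, for all disturbances, stays in $\cZ$ until it reaches $\cF$ has worst-case arrival time at least $(1+h/4)T^\star$.
\end{theorem}

\begin{proof}
Apply $d=-u_k/2$ in period $k$, so that $\dot v=u_k/2$. We claim that $v\le y:=1-h/2$ until arrival. If $u_k\le0$, the velocity does not increase. If $u_k>0$, consider instead $d=1/2$ in this period. Then $v_k+h(u_k+1/2)\le1$. This follows from the velocity constraint or, if $\cF$ is reached during the period, from $1/4+3h/2\le1$. Hence $v_k+hu_k/2\le y$, and the claim follows by induction.

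Suppose that the robot arrives at time $\tau$ in the state $(e_{\rm f},v_{\rm f})$. Then $\tau\ge a+e_{\rm f}\ge39/4$ and
\[
v(t)\le\min\{t/2,\ y,\ v_{\rm f}+(\tau-t)/2\}.
\]
Integration gives $a+e_{\rm f}\le y\tau-y^2-(y-v_{\rm f})^2$. Equivalently,
\[
\tau\ge\Theta(y):=H/y+2y-2v_{\rm f},\qquad H=a+e_{\rm f}+v_{\rm f}^2\ge39/4 .
\]
An ideal strategy can follow the same trapezoidal profile with top speed $1$ exactly, whatever the disturbance. It reaches $(e_{\rm f},v_{\rm f})$ at time $\Theta(1)$, so $T^\star\le\Theta(1)\le H+5/2$. Finally,
\[
\Theta(y)-\Theta(1)\ge(H/2-1)h\ge(H+5/2)h/4 .\qedhere
\]
\end{proof}

\subsection{Tube Radius}

For bounded $L$ and $M$, the tube of Lemma~\ref{le:tube} has radius $O(nh)$. The factor $n$ comes from Lemma~\ref{le:round}. The next result shows that no sampled controller avoids it.

\begin{theorem}\label{th:lowdim}
For each $n\ge2$ there are a convex polytope $\cU\subseteq B(1)$, a radius $\dd$ with $B(\dd)\subseteq\cU$, and a polynomial $\varphi$ with the following property. Let
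\[
f(\xi,u)=(1-\eta\varphi(u))\,u,
\]
with $\eta>0$ sufficiently small. Then $\cK(\xi)=\cU$, and there are $r_0>0$ and $k_0$ such that, for every $h$ and every sampled controller starting at rest, some disturbance with $|d|\le\dd-r_0$ forces
\[
\max_{k\le k_0}|v_k|>\frac{nh}{16}.
\]
\end{theorem}

For the disturbance bound $\dd-r_0$ and small $h$, remaining at rest is a sequence of nominal steps. Lemma~\ref{le:tube}, with $\cZ=B(1)\times B(1)$, $L=0$ and $M=3$, therefore gives a matching bound $O(nh)$. For $\eta=0$, in contrast, the law $u_k=-v_k/h$ keeps $|v|\le\dd h$. An arbitrarily weak non-affine term thus costs a factor of order at least $n$. For small $\eta$, this $f$ also satisfies the monotonicity assumption of \cite{ND}.

\begin{proof}
\textbf{Construction.} Choose $p_1>\dots>p_n>p_{n+1}=0$ whose partial sums $S_j=p_1+\dots+p_j$ satisfy $\sqrt j<S_j<1.1\sqrt j$. These conditions define an open set, which contains the choice $S_j=1.05\sqrt j$. Let $p=(p_1,\dots,p_n)$ and
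\[
\cU=\{u:\ (gp)^\top u\le1\text{ for every signed permutation matrix }g\},\qquad\dd=1/|p|<1 .
\]
This polytope contains $\cD=B(\dd)$ and has $2^nn!$ congruent facets. By the rearrangement inequality, the facet with normal $p$ consists of the points with $p^\top u=1$ and $u_1\ge\dots\ge u_n\ge0$. It is the simplex with vertices
\[
a_j=S_j^{-1}(\underbrace{1,\dots,1}_{j},0,\dots,0),\qquad j=1,\dots,n .
\]
As $|a_j|<1$, we have $\cU\subseteq B(1)$. The ball $\cD$ touches this facet at
\[
b=\frac p{|p|^2}=\sum_{j=1}^n\lambda_ja_j,\qquad\lambda_j=\frac{(p_j-p_{j+1})S_j}{|p|^2},\qquad\sum_j\lambda_j=1 .
\]
The numerators are quadratic forms in $(S_1,\dots,S_n)$, and $S_j^2$ occurs only in the $j$-th form. Each nontrivial rational combination of these forms therefore vanishes only on a null set. We may thus choose $p$ so that $\lambda_1,\dots,\lambda_n$ are linearly independent over $\mathbb Q$. Then so are $1,\lambda_1,\dots,\lambda_{n-1}$.

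Let $\varphi(u)=\prod_a|u-a|^2$, where $a$ runs over the vertices of $\cU$, and let $0<\eta<1/\max_{\cU}\varphi$. The compact set $A=f(\xi,\cU)$ lies in $\cU$ and meets $\partial\cU$ exactly in the vertices. In particular, $\conv A=\cU$.

\textbf{An invariant set.} For disturbances that are constant on each period, the variable $z_k=v_k/h$ obeys $z_{k+1}=z_k+a+d$, where $a\in A$ is chosen before $d$. Put $R=n/16$. Let $W_i$ be the set of points of $B(R)$ from which $z$ can be kept in $B(R)$ for $i$ steps against disturbances in $(1-1/i)\cD$. By backward induction these sets are compact, and they decrease with $i$.

Suppose that the theorem fails. Then $0\in W_i$ for all $i$, so $W=\bigcap_iW_i$ is nonempty and compact. For $z\in W$ and $i\ge2$, there is $a^{(i)}\in A$ with $z+a^{(i)}+(1-1/i)\cD\subseteq W_{i-1}$. Passing to a convergent subsequence shows that
\begin{equation}\label{eq:inv}
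\text{for every }z\in W\text{ there is }a\in A\text{ with }z+a+\cD\subseteq W .
\end{equation}

\textbf{Each face is large.} Let $W_p$ be the set of maximizers of $p^\top z$ on $W$. For $z\in W_p$, apply \eqref{eq:inv} with the disturbance $b$. Maximality forces $p^\top a\le-1$. Since $a\in A\subseteq\cU=-\cU$, equality holds and $a=-a_j$ for some $j$. Hence $z+b-a_j\in W_p$.

Let $G$ be the lattice in $p^\perp$ generated by the vectors $a_j-a_n$, $j<n$. Iterating the last step shows that $W_p-z$ contains, modulo $G$, every nonnegative integer multiple of
\[
b-a_n=\sum_{j<n}\lambda_j(a_j-a_n).
\]
By Kronecker's theorem these multiples are dense in the torus $p^\perp/G$. The compact set $W_p-z$ therefore maps onto this torus. Its $(n-1)$-dimensional measure is at least the covolume of $G$, which equals
\[
\frac{|\det(a_1,\dots,a_n)|}{\dd}=\frac1{\dd\,S_1\cdots S_n}\ge\frac1{1.1^n\sqrt{n!}} .
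\]

\textbf{Surface area.} The same bound holds for each of the $2^nn!$ normals $gp$. By \eqref{eq:inv}, $\conv W$ has nonempty interior. Its faces with different normals overlap in sets of measure zero, so its surface area is at least $(2/1.1)^n\sqrt{n!}$. On the other hand, $\conv W\subseteq B(R)$. Its surface area is therefore at most that of $B(R)$, which is at most $n(2\pi\mathrm e/n)^{n/2}R^{n-1}$. Using $n!\ge(n/\mathrm e)^n$, we obtain
\[
R^{n-1}\ge n^{n-1}\Big(\frac2{1.1\,\mathrm e\sqrt{2\pi}}\Big)^n>\frac{n^{n-1}}{4^n}\ge\Big(\frac n{16}\Big)^{n-1}.
\]
This contradicts $R=n/16$.
\end{proof}

\section{Conclusions and Future Research}\label{sec:concl}

We have given a sampled tube-based NMPC scheme for non-affine robots with a tube of radius $O(h)$, a deadline known in advance, and final errors of optimal order in $h$. Under Assumption~\ref{as:nav}, its deadline is within a factor $1+O(h)$ of the min--max arrival time, and this order is sharp.

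The scheme needs a known model, exact state samples, and actuators that can switch at the sampling rate. Its constants are conservative, and we have not tested it numerically. Outside the setting of Proposition~\ref{pr:path}, the optimality guarantee relies on a grid whose size is exponential in $n$. Reducing this cost, allowing input rate limits, and extending Theorem~\ref{th:opt} to moving initial states are left for future work.

\end{document}
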